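\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,graphicx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Adaptive Federated Minimax Optimization with\\ Optimal Primal and Dual Gradient Complexities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated minimax algorithms usually compute and upload the primal gradient as often as the dual gradient, even when the primal variable is a neural network and the dual variable is a scalar. We show that the primal side can be made much cheaper. For nonconvex-PL problems with $K$ arbitrarily heterogeneous clients and condition number $\kappa$, we give an adaptive algorithm, AdaSFGDA, that finds an $\epsilon$-stationary point in $O(\kappa\epsilon^{-2})$ rounds. To leading order, the clients together evaluate $O(\sqrt{\kappa}\,\sigma_x\epsilon^{-3})$ primal gradients and $O(\kappa^{3/2}\sigma_y\epsilon^{-3})$ dual gradients, where $\sigma_x$ and $\sigma_y$ are the two noise levels. They upload only $O((\kappa+\sqrt{K\kappa})\epsilon^{-2})$ primal vectors. We prove that both gradient counts are optimal among randomized algorithms with dimension-free guarantees, and that the upload count is optimal among server-driven protocols when $K\gtrsim\kappa^2$. For equal noise levels, the primal gradient count is smaller by a factor $\kappa^{5/2}$ than the previous federated bound. It is smaller by a factor $\kappa$ than what any method evaluating the two gradients together can achieve.
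\end{abstract}

\section{Introduction}
Adversarial training and AUC maximization over decentralized data lead to the problem
\begin{align}\label{eq:prob}
\min_{x\in\R^d}\max_{y\in\R^p}\ f(x,y)=\frac1K\sum_{k=1}^K f^k(x,y),\qquad f^k(x,y)=\E_{\xi\sim\mathcal D^k}\big[f^k(x,y;\xi)\big],
\end{align}
in which only client $k$ can sample from $\mathcal D^k$. We consider the nonconvex-PL (NC-PL) case: $f$ is $L$-smooth and satisfies the Polyak--{\L}ojasiewicz condition in $y$ with constant $\mu$. It contains the nonconvex-strongly-concave (NC-SC) case. Put $\kappa=L/\mu$ and $F(x)=\max_yf(x,y)$. The task is to find $\hat x$ with $\E\|\nabla F(\hat x)\|\le\epsilon$.

\begin{table}[h]
\centering
\caption{Leading-order costs for Problem \eqref{eq:prob}. Gradients and uploads are averages per client. The first row suppresses $\kappa$ and $K$. The upload lower bound is for server-driven protocols and $K\gtrsim\kappa^2$.}
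\label{tab:1}
\resizebox{\textwidth}{!}{
\begin{tabular}{l|c|c|c|c|c}
\hline
Algorithm & Primal gradients & Dual gradients & Primal uploads & Rounds & Adaptive\\ \hline
AdaFGDA \cite{huang} & $\tilde O(\epsilon^{-3})$ & $\tilde O(\epsilon^{-3})$ & $\tilde O(\epsilon^{-2})$ & $\tilde O(\epsilon^{-2})$ & yes\\
FedSGDA-M \cite{wu} & $\kappa^3K^{-1}\epsilon^{-3}$ & $\kappa^3K^{-1}\epsilon^{-3}$ & $\kappa^2\epsilon^{-2}$ & $\kappa^2\epsilon^{-2}$ & no\\
FESS-GDA \cite{shen} & $\kappa^2K^{-1}\epsilon^{-4}$ & $\kappa^2K^{-1}\epsilon^{-4}$ & $\kappa\epsilon^{-2}$ & $\kappa\epsilon^{-2}$ & no\\ \hline
AdaSFGDA (Theorem \ref{th:up}) & $\kappa^{1/2}K^{-1}\epsilon^{-3}$ & $\kappa^{3/2}K^{-1}\epsilon^{-3}$ & $(\sqrt{\kappa/K}+\kappa/K)\epsilon^{-2}$ & $\kappa\epsilon^{-2}$ & yes\\
Lower bound (Theorem \ref{th:low}) & $\kappa^{1/2}K^{-1}\epsilon^{-3}$ & $\kappa^{3/2}K^{-1}\epsilon^{-3}$ & $\sqrt{\kappa/K}\,\epsilon^{-2}$ & -- & \\ \hline
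\end{tabular}}
\end{table}

Huang, Wang, Li and Chen \cite{huang} proved that their adaptive method AdaFGDA solves this task with $\tilde O(\epsilon^{-3})$ stochastic gradients and $\tilde O(\epsilon^{-2})$ rounds, for smooth samples and uniformly bounded heterogeneity. Table \ref{tab:1} lists later bounds with explicit dependence on $\kappa$. On a single machine with strong concavity, the rate $\kappa^{3/2}\epsilon^{-3}$ has been attained for Moreau-envelope stationarity \cite{spde} and shown to be necessary for zero-respecting methods \cite{zwy}.

All of these rates count the primal gradient $\nabla_xf$ and the dual gradient $\nabla_yf$ together. Their costs and noise levels can be very different. In federated AUC maximization \cite{yuan}, for instance, $p=1$ while $d$ is the size of a deep network. This raises the following question.
\begin{center}
\fbox{\parbox{0.9\textwidth}{\textbf{The ill-conditioning of Problem \eqref{eq:prob} comes from the dual variable. How much of it must be paid for in primal gradients and primal uploads?}}}
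\end{center}
Our contributions are as follows.
\begin{itemize}
\item[(1)] We give AdaSFGDA (adaptive separated federated gradient descent ascent). It treats the error of its primal momentum as a displacement of a proximal center that is never computed. The primal gradient then has to be estimated only to accuracy $\epsilon$, whereas the dual gradient needs accuracy $\epsilon/\sqrt\kappa$.
\item[(2)] We prove the upper bounds in Table \ref{tab:1}. They hold for $\|\nabla F\|$ itself, under mean-square smoothness and with no bound on heterogeneity. The leading terms contain no logarithms.
\item[(3)] We prove a separate matching lower bound for each kind of gradient. In particular, $\Omega(\sqrt\kappa\,\sigma_x\epsilon^{-3})$ primal gradients are necessary however large the dimension-independent budget of dual gradients is.
\end{itemize}

\section{Related Works}
This section describes the closest results and the techniques that we borrow.

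\subsection{Federated and Variance-Reduced Algorithms}
Local descent ascent was analyzed in \cite{deng,sharma}. The methods of \cite{huang,wu} add the STORM estimator \cite{storm}. We take the use of general server-side adaptive matrices from \cite{huang}. Our gradient trackers are nested versions \cite{snvrg} of the SARAH/SPIDER estimator \cite{sarah,spider}. Combining such estimators with client sampling is known from federated minimization \cite{marina}.

Smoothed descent ascent and its potential function are due to Zhang et al.\ \cite{smoothed}. Yang et al.\ \cite{yang} extended them to NC-PL problems, and showed how to convert between stationarity notions by solving a proximal subproblem. A federated version appears in \cite{shen} and a variance-reduced version in \cite{khan}. We use the same potential, but evaluate it at a center defined through the momentum. This is a virtual sequence in the spirit of perturbed iterate analysis \cite{mania}.

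\subsection{Complexity of Minimax Optimization}
Counting two oracles separately is the theme of gradient sliding \cite{lan}, and separate primal and dual variances appear in the NC-SC analysis of SAPD+ \cite{sapd}. We know of no earlier $\sqrt\kappa\,\epsilon^{-3}$ upper or lower bound for primal gradients.

Pan and Li \cite{pan} proved that deterministic first-order methods need $\Omega(\kappa\epsilon^{-2})$ queries on NC-PL problems. Zhou \cite{zhou} determined the joint complexity of finite-sum NC-SC problems up to logarithms. Our lower bounds use the chains and random rotations of \cite{carmon,arjevani}, a variant of the dense hiding of Peng, Tang and Jia \cite{peng}, and the quadratic lifting of Zhang, Wu and Yang \cite{zwy}. The dual lower bounds are a combination of these ideas, and their exponents already occur in \cite{zwy,zhou}. The primal lower bounds use a new instance, in which the hidden directions act on $x$ but are switched on by $y$.

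\section{Preliminaries}
\subsection{Notations}
We write $z=(x,y)$ and $[K]=\{1,\dots,K\}$. Norms are Euclidean for vectors and spectral for matrices, and $\|v\|_B^2=v^\top Bv$. The initial point is $z^\circ=(x^\circ,y^\circ)$.

In a \emph{round}, the server broadcasts a point and some clients reply. A \emph{primal upload} is one vector in $\R^d$ sent by one client, and a \emph{dual upload} is one vector in $\R^p$. Their total numbers are $U_x$ and $U_y$. The total numbers of evaluations of $\nabla_xf^k(\cdot\,;\xi)$ and $\nabla_yf^k(\cdot\,;\xi)$, over all clients, are $N_x$ and $N_y$.

\subsection{Some Assumptions}
\begin{assumption}\label{as:smooth}
For all $k,z,z'$, we have $\E\|\nabla f^k(z;\xi)-\nabla f^k(z';\xi)\|^2\le L^2\|z-z'\|^2$.
\end{assumption}
\begin{assumption}\label{as:noise}
For all $k,z$, we have $\E\nabla f^k(z;\xi)=\nabla f^k(z)$. There are $\sigma_x,\sigma_y>0$ such that $\E\|\nabla_\bullet f^k(z;\xi)-\nabla_\bullet f^k(z)\|^2\le\sigma_\bullet^2$ for $\bullet\in\{x,y\}$.
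\end{assumption}
\begin{assumption}\label{as:pl}
For every $x$, the set $Y^*(x)=\arg\max_yf(x,y)$ is nonempty. For some $\mu\in(0,L]$ and all $x,y$, we have $\|\nabla_yf(x,y)\|^2\ge2\mu\,(F(x)-f(x,y))$.
\end{assumption}
\begin{assumption}\label{as:gap}
With $F^*=\inf F$, both $F(x^\circ)-F^*$ and $F(x^\circ)-f(z^\circ)$ are at most $\Delta$.
\end{assumption}
Assumption \ref{as:smooth} is weaker than the smoothness of every sample required in \cite{huang}. The two gaps in Assumption \ref{as:gap} also enter the bound of \cite{huang}. We do not assume any relation between different clients.

\subsection{Distributed Minimax Optimization}
By Jensen's inequality, $f$ and every $f^k$ are $L$-smooth. We use one result from the literature.
\begin{lemma}[\cite{karimi}; Lemma A.5 of \cite{nouiehed}]\label{lem:known}
If $f$ is $L$-smooth and Assumption \ref{as:pl} holds, then $\operatorname{dist}(y,Y^*(x))\le\|\nabla_yf(x,y)\|/\mu$. Moreover, $F$ is differentiable and $\nabla F(x)=\nabla_xf(x,y^*)$ for every $y^*\in Y^*(x)$.
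\end{lemma}
It follows that
\begin{align}\label{eq:F}
\|\nabla F(x)-\nabla_xf(x,y)\|\le\kappa\|\nabla_yf(x,y)\|.
\end{align}
Taking $y\in Y^*(x')$ in \eqref{eq:F} shows that $F$ is $2\kappa L$-smooth. Assumption \ref{as:gap} therefore gives $\|\nabla F(x^\circ)\|^2\le4\kappa L\Delta$ and $\|\nabla_yf(z^\circ)\|^2\le2L\Delta$. Together with \eqref{eq:F}, this yields
\begin{align}\label{eq:init}
\|\nabla f(z^\circ)\|\le5\kappa\sqrt{L\Delta}.
\end{align}

\section{Separated Federated Minimax Optimization Algorithms}
We first define a \emph{tracker} for the block $\bullet\in\{x,y\}$, with slack $\theta\ge1$ and tolerance $\nu>0$. Let
\begin{align*}
q=\big\lceil\sqrt{K\theta}\,\big\rceil,\quad b=\Big\lceil\frac{2q}{\theta}\Big\rceil,\quad m=\Big\lceil\frac{\sigma_\bullet}{q\nu}\Big\rceil,\quad n_0=\Big\lceil\frac{\sigma_\bullet^2}{K\theta\nu^2}\Big\rceil,\quad n_1=\Big\lceil\frac{2mq^2}{K\theta}\Big\rceil.
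\end{align*}
Given points $z_0,z_1,\dots$ one at a time, the tracker returns estimates $g_t$ of $\nabla_\bullet f(z_t)$. All samples are fresh and independent.
\begin{itemize}
\item If $mq$ divides $t$, every client uploads the mean of $n_0$ samples of $\nabla_\bullet f^k(z_t;\xi)$. Then $g_t$ is the average of the uploads.
\item If $q$ divides $t$ but $mq$ does not, every client uploads the mean of $n_1$ samples of $\nabla_\bullet f^k(z_t;\xi)-\nabla_\bullet f^k(z_{t-q};\xi)$. Then $g_t$ is $g_{t-q}$ plus the average of the uploads.
\item Otherwise, $b$ clients are drawn uniformly with replacement, and each uploads one sample of $\nabla_\bullet f^k(z_t;\xi)-\nabla_\bullet f^k(z_{t-1};\xi)$. Then $g_t$ is $g_{t-1}$ plus the average of the uploads.
\end{itemize}

\begin{algorithm}[t]
\caption{AdaSFGDA (called SFGDA when $A_t=I_d$ and $B_t=I_p$)}
\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $z^\circ$, step sizes $\gamma,\lambda,\eta$, stage lengths $T_i$ and tolerances $\nu_i$ for $-I_0\le i\le I_1$.
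\STATE Set $(z,a)=(z^\circ,0)$.
\FOR{$i=-I_0,\dots,I_1$}
\STATE Set $(z_0,a_0)=(z,a)$. Start a new dual tracker with $(\theta,\nu)=(1,\nu_i)$.
\STATE If $i\le0$, start a new primal tracker with $(\theta,\nu)=(\kappa,\nu_i)$.
\FOR{$t=0,\dots,T_i-1$}
\STATE Obtain the dual estimate $v_t$ at $z_t$ and, if $i\le0$, the primal estimate $w_t$.
\STATE Choose adaptive matrices $A_t$ and $B_t$.
\STATE $x_{t+1}=x_t-\gamma A_t^{-1}a_t$, \quad $y_{t+1}=y_t+\lambda B_t^{-1}v_t$.
\STATE $\hat c_t=a_t-w_t+2L(x^\circ-x_t)$ if $i<0$; \quad $\hat c_t=a_t-w_t$ if $i=0$; \quad $\hat c_t=0$ if $i>0$.
\STATE Draw one client $k_t$ uniformly and one sample $\xi_t\sim\mathcal D^{k_t}$.
\STATE $a_{t+1}=a_t+\nabla_xf^{k_t}(z_{t+1};\xi_t)-\nabla_xf^{k_t}(z_t;\xi_t)+2L(x_{t+1}-x_t)-2L\eta\hat c_t$.
\ENDFOR
\STATE Set $(z,a)=(z_\tau,a_\tau)$, where $\tau$ is uniform on $\{0,\dots,T_i-1\}$ and independent of the run.
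\ENDFOR
\STATE \textbf{Output:} the primal part $\hat x$ of $z$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:1} gives the primal tracker slack $\kappa$ and the dual tracker slack $1$. The clients compute minibatch gradients and the server updates the variables. The upload in line 12 shares a round with the next execution of line 7, so each iteration takes one round.

To see why the larger slack is allowed, define
\begin{align}\label{eq:center}
u_t=x_t+\frac{\nabla_xf(z_t)-a_t}{2L}.
\end{align}
Whatever errors $a_t$ has accumulated, it is \emph{exactly} the primal gradient of $f(x,y)+L\|x-u_t\|^2$ at $z_t$. Line 9 is thus a descent ascent step on a proximal problem whose center $u_t$ is unknown to the server. Sampling noise in line 12 moves this center by a martingale increment. The error of $w_t$ affects only the drift of the center, whose step size $\eta$ is of order $1/(\kappa L)$.

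The stages $i<0$ hold the center near $x^\circ$ and provide a warm start. Stage $0$ does the main work. The stages $i>0$ switch the drift off and turn a good center into a stationary point of $F$.

\section{Convergence Analysis}
We state the results here and prove them in the Appendix. The adaptive matrices may depend on everything observed before they are chosen, subject to the following condition.
\begin{assumption}\label{as:mat}
The matrices $A_t,B_t$ are symmetric, with eigenvalues in $[1,\chi]$.
\end{assumption}
Any Adam-type diagonal rule satisfies this after rescaling and clipping. In \cite{huang}, $A_t$ has no explicit upper bound, but its size multiplies the rate and is taken to be $O(1)$ when the complexities are derived.

\subsection{Convergence Properties of AdaSFGDA Algorithm}
\begin{theorem}\label{th:up}
Let Assumptions \ref{as:smooth}--\ref{as:mat} hold. Suppose $\Gamma:=L\Delta/\epsilon^2\ge1$, and put $\iota=\log(2\kappa\Gamma)$. Run Algorithm \ref{alg:1} with
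\begin{gather*}
\gamma=\frac1{60L},\quad\lambda=\frac{\gamma}{16\chi},\quad\beta=\frac{\lambda}{4\chi},\quad\eta=\frac{\beta}{80\kappa},\quad\varrho_i=\frac{2^{-i}\epsilon}{75\sqrt\kappa},\quad\nu_i=\frac{\varrho_i}{\sqrt{6\chi}},\\
T_i=\Big\lceil\frac{320}{\mu\beta}+\frac{2\Delta}{\beta\varrho_0^2}\mathbf 1_{\{i=0\}}\Big\rceil,\quad I_0=\Big\lceil\log_2\frac{5\kappa\sqrt{L\Delta}}{\varrho_0}\Big\rceil,\quad I_1=\big\lceil\log_2\sqrt\kappa\,\big\rceil.
\end{gather*}
Then $\E\|\nabla F(\hat x)\|^2\le\epsilon^2$. The algorithm uses $O(\kappa(\Gamma+\iota))$ rounds, and
\begin{align*}
U_x&=O\big((\kappa+\sqrt{K\kappa})(\Gamma+\iota)+K\iota\big),&
N_x&=O\Big(\frac{\sqrt\kappa\,L\Delta\sigma_x}{\epsilon^3}+\frac{\sigma_x^2}{\epsilon^2}+U_x\Big),\\
U_y&=O\big(\kappa\sqrt K(\Gamma+\iota)+K\iota\big),&
N_y&=O\Big(\frac{\kappa^{3/2}L\Delta\sigma_y}{\epsilon^3}+\frac{\kappa^2\sigma_y(\sigma_y+\epsilon)}{\epsilon^2}+U_y\Big).
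\end{align*}
The hidden constants depend only on $\chi$, and polynomially so.
\end{theorem}

\begin{remark}
By symmetry, each client bears a $1/K$ share of every count in expectation. This gives Table \ref{tab:1}, with linear speedup in $K$. For SFGDA, $\chi=1$ and the constants are absolute.
\end{remark}

\subsection{Optimality of AdaSFGDA Algorithm}
We consider randomized algorithms that access the problem through stochastic partial gradients. They may query arbitrary points, perform local updates and reuse samples. We call such an algorithm \emph{dimension-free} if it is defined for all $d,p$ and its total number of evaluations has a finite bound independent of $d,p$. This bound may depend on the other parameters in any way.

We call an algorithm \emph{server-driven} if each primal (respectively, dual) upload is computed from the sender's primal (respectively, dual) gradients at points chosen by the server. Algorithm \ref{alg:1} has both properties.

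\begin{theorem}\label{th:low}
There are absolute constants $c,C>0$ such that the following holds for $\kappa\ge C$. Suppose a dimension-free algorithm guarantees $\E\|\nabla F(\hat x)\|\le\epsilon$ on all instances that satisfy Assumptions \ref{as:smooth}--\ref{as:gap}, have $L$-smooth samples, and have $f(x,\cdot)$ $\mu$-strongly concave.
\begin{itemize}
\item[(a)] If $\epsilon\le c\min\{\sigma_x/\kappa,\ \sigma_y/\sqrt\kappa,\ \sqrt\kappa L\Delta/(\sigma_x+\sigma_y)\}$, its worst-case gradient counts satisfy
\begin{align*}
N_x\ge c\,\frac{\sqrt\kappa\,L\Delta\sigma_x}{\epsilon^3},\qquad N_y\ge c\,\frac{\kappa^{3/2}L\Delta\sigma_y}{\epsilon^3}.
\end{align*}
This is true even if all clients have the same distribution.
\item[(b)] If it is server-driven, $K\ge C\kappa^2$ and $\epsilon^2\le cL\Delta\sqrt{\kappa/K}$, its worst-case upload counts satisfy
\begin{align*}
U_x\ge c\,\frac{\sqrt{K\kappa}\,L\Delta}{\epsilon^2},\qquad U_y\ge c\,\frac{\kappa\sqrt K\,L\Delta}{\epsilon^2}.
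\end{align*}
\end{itemize}
\end{theorem}

\begin{remark}
For small $\epsilon$, a single run of Algorithm \ref{alg:1} meets all four bounds. In particular, the total gradient complexity of Problem \eqref{eq:prob} is
\begin{align*}
\Theta\big((\sqrt\kappa\,\sigma_x+\kappa^{3/2}\sigma_y)L\Delta\,\epsilon^{-3}\big).
\end{align*}
A method that always evaluates both blocks has $N_x=N_y$. When $\sigma_x=\sigma_y$, part (a) forces it to use $\Omega(\kappa)$ times as many primal gradients as Algorithm \ref{alg:1}. Similarly, in the range of part (b), always uploading both blocks costs a factor $\Omega(\sqrt\kappa)$ in primal uploads.
\end{remark}

\begin{remark}
The counts $U_x,U_y$ concern the uplink; the server still broadcasts $z_t$ in every round. We do not determine the optimal $U_x$ for $K<C\kappa^2$. Our number of rounds has the order of the deterministic query bound of \cite{pan}, but we prove no round lower bound for methods with local updates. The hard instances are high-dimensional in both variables.
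\end{remark}

\section{Conclusion}
We determined the primal and the dual gradient complexity of federated NC-PL minimax optimization at high accuracy, and attained both with one adaptive algorithm in $O(\kappa\epsilon^{-2})$ rounds. Only the dual gradients carry the factor $\kappa^{3/2}$; for the primal gradients the factor is $\sqrt\kappa$. It remains open whether the number of broadcasts of the primal variable can be reduced at no cost in the other counts.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{th:up}}
By induction, Assumptions \ref{as:smooth} and \ref{as:noise} give finite second moments for all iterates and estimates. All expectations below are therefore finite.

\begin{lemma}\label{lem:track}
Run a tracker on $z_0,\dots,z_{T-1}$, where each $z_t$ is determined before the samples of step $t$ are drawn. With $e_t=g_t-\nabla_\bullet f(z_t)$,
\begin{align*}
\sum_{t<T}\E\|e_t\|^2\le\theta\Big(T\nu^2+L^2\sum_{t<T-1}\E\|z_{t+1}-z_t\|^2\Big).
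\end{align*}
Put $S=K+T(1+\sqrt{K/\theta})$. The tracker uses $O(S)$ uploads and $O\big(S+\frac{\sigma_\bullet^2}{\theta\nu^2}+\frac{T\sigma_\bullet}{\theta\nu}\big)$ gradients.
\end{lemma}
\begin{proof}
Let $t_0=mq\lfloor t/(mq)\rfloor$ and $t_1=q\lfloor t/q\rfloor$. The error $e_t$ is the sum of the sampling errors made at time $t_0$, at times $t_0+q,t_0+2q,\dots,t_1$, and at times $t_1+1,\dots,t$. Each has conditional mean zero, so their second moments add. By Assumptions \ref{as:smooth} and \ref{as:noise} and the inequality $\|z_l-z_{l-q}\|^2\le q\sum_{j=l-q}^{l-1}\|z_{j+1}-z_j\|^2$,
\begin{align*}
\E\|e_t\|^2\le\frac{\sigma_\bullet^2}{Kn_0}+\frac{qL^2}{Kn_1}\sum_{j=t_0}^{t_1-1}\E\|z_{j+1}-z_j\|^2+\frac{L^2}{b}\sum_{j=t_1}^{t-1}\E\|z_{j+1}-z_j\|^2.
\end{align*}
An index $j$ occurs in the first sum for at most $mq$ values of $t$, and in the second for at most $q$ values. The error bound follows from $\sigma_\bullet^2/(Kn_0)\le\theta\nu^2$, $mq^2/(Kn_1)\le\theta/2$ and $q/b\le\theta/2$.

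There are at most $K\lceil T/q\rceil+Tb$ uploads. The number of samples is at most
\begin{align*}
\Big(K+\frac{\sigma_\bullet^2}{\theta\nu^2}\Big)\Big(1+\frac{T}{mq}\Big)+\frac Tq\Big(K+\frac{2mq^2}{\theta}\Big)+Tb,
\end{align*}
and each sample is evaluated at most twice. Now use $\sqrt{K\theta}\le q\le2\sqrt{K\theta}$ and $\sigma_\bullet/\nu\le mq\le q+\sigma_\bullet/\nu$.
\end{proof}

Following \cite{smoothed,yang}, define
\begin{align*}
G(x,y,u)=f(x,y)+L\|x-u\|^2,\quad D(y,u)=\min_xG(x,y,u),\quad P(u)=\min_x\big\{F(x)+L\|x-u\|^2\big\}.
\end{align*}
The function $F+\frac L2\|\cdot\|^2$ is a maximum of convex functions. Hence both minimizations are $L$-strongly convex. Let $\tilde x(y,u)$ and $\bar x(u)$ be their respective solutions, and put
\begin{align*}
W=G-2D+P,\qquad a=\nabla_xG,\qquad R=\|a\|^2+\|\nabla_yf\|^2.
\end{align*}
The potential $V$ and the drift $c$ depend on the stage:
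\begin{align*}
\begin{array}{lll}
i<0:& V=W+L\|u-x^\circ\|^2,& c=2L(x^\circ-u);\\
i=0:& V=W+P(u),& c=2L(x-u);\\
i>0:& V=W,& c=0.
\end{array}
\end{align*}
In every stage, let $\mathcal M=R+\|c\|^2/(160\kappa)$.

\begin{lemma}\label{lem:pot}
The function $P$ is $6L$-smooth. In every stage, $V$ is $44L$-smooth and
\begin{gather}
0\le W\le2R/\mu,\qquad\nabla_xV=a,\qquad\|\nabla_yV+\nabla_yf\|\le2\|a\|,\qquad\|\nabla_uV+c\|^2\le32\kappa R,\label{eq:pot1}\\
\|\nabla P(u)+2L(x-u)\|\le5\sqrt{\kappa R},\qquad\|\nabla F(x)\|\le\|\nabla P(u)\|+7\kappa\sqrt R.\label{eq:pot2}
\end{gather}
\end{lemma}
\begin{proof}
By strong convexity, $\|\tilde x(y,u)-\tilde x(y',u')\|\le\|y-y'\|+2\|u-u'\|$, and $\bar x$ is $2$-Lipschitz. We have $\nabla D=\nabla_{y,u}G(\tilde x,y,u)$ and $\nabla P=2L(u-\bar x)$. Since $G$ is $5L$-smooth, $D$ is $5\sqrt6L$-smooth and $P$ is $6L$-smooth. As $5+10\sqrt6+12<44$, each $V$ is $44L$-smooth.

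Strong convexity also gives $L\|x-\tilde x\|\le\|a\|$ and $0\le G-D\le\|a\|^2/(2L)$. Therefore $\|\nabla_yf(\tilde x,y)-\nabla_yf(x,y)\|\le\|a\|$ and $\|\nabla_yf(\tilde x,y)\|^2\le2R$. Since $F\ge f$, we have $P\ge D$. Strong convexity and the PL condition yield
\begin{align*}
\frac L2\|\tilde x-\bar x\|^2+P-D\le F(\tilde x)+L\|\tilde x-u\|^2-D=F(\tilde x)-f(\tilde x,y)\le\frac R\mu.
\end{align*}
This proves the bounds on $W=(G-D)+(P-D)$, and shows that $L\|\tilde x-\bar x\|\le\sqrt{2\kappa R}$.

Differentiation gives $\nabla_xV=a$ and $\nabla_yV=\nabla_yf(x,y)-2\nabla_yf(\tilde x,y)$. The vector $\nabla_uV+c$ equals $4L(\tilde x-\bar x)$ if $i=0$, and $2L(\tilde x-x)+2L(\tilde x-\bar x)$ otherwise. This proves \eqref{eq:pot1}.

Finally, $\|\nabla P+2L(x-u)\|=2L\|x-\bar x\|\le2\|a\|+2\sqrt{2\kappa R}\le5\sqrt{\kappa R}$. By \eqref{eq:F}, $\|\nabla F(x)\|\le\|a\|+2L\|x-u\|+\kappa\|\nabla_yf\|$. These two inequalities give \eqref{eq:pot2}.
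\end{proof}

A subscript $t$ now denotes evaluation at $(x_t,y_t,u_t)$, with $u_t$ from \eqref{eq:center}. This agrees with the notation of the algorithm, because $\nabla_xG(x_t,y_t,u_t)=a_t$. The center is a function of $(z,a)$, so it carries over from one stage to the next.

\begin{lemma}\label{lem:stage}
In stage $i$, with $T=T_i$,
\begin{align}\label{eq:stage}
\beta\sum_{t<T}\E\mathcal M_t+L\sum_{t<T}\E\|z_{t+1}-z_t\|^2\le\E V_0-\inf V+\frac{\beta T\varrho_i^2}{2}.
\end{align}
If $i>0$, then also $\E\|u_\tau-u_0\|^2\le\frac14\sum_{t<T}\E\|z_{t+1}-z_t\|^2$.
\end{lemma}
\begin{proof}
Let $e_t^y=v_t-\nabla_yf(z_t)$. Let $e_t^x=w_t-\nabla_xf(z_t)$ if $i\le0$, and $e^x_t=0$ otherwise. By \eqref{eq:center}, $\hat c_t=c_t-e^x_t$ in every stage. Put
\begin{align*}
\zeta_t=\nabla_xf^{k_t}(z_{t+1};\xi_t)-\nabla_xf^{k_t}(z_t;\xi_t)-\nabla_xf(z_{t+1})+\nabla_xf(z_t).
\end{align*}
Substituting line 12 into \eqref{eq:center} gives
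\begin{align}\label{eq:du}
u_{t+1}-u_t=\eta(c_t-e_t^x)-\frac{\zeta_t}{2L}.
\end{align}
Let $\E_t$ condition on everything before line 11 of iteration $t$. Then $\E_t\zeta_t=0$ and $\E_t\|\zeta_t\|^2\le L^2\|z_{t+1}-z_t\|^2$. For $i>0$ the sequence $u_t$ is a martingale, which proves the last claim.

Write $\delta x=x_{t+1}-x_t$, and similarly $\delta y,\delta u,\delta z$. We drop the subscript $t$ and bound the three blocks in turn. By Assumption \ref{as:mat},
\begin{align*}
\langle\nabla_xV,\delta x\rangle=-\gamma\|a\|_{A^{-1}}^2\le-\frac{\gamma}{2\chi}\|a\|^2-\frac1{2\gamma}\|\delta x\|^2.
\end{align*}
By \eqref{eq:pot1}, polarization and Young's inequality,
\begin{align*}
\langle\nabla_yV,\delta y\rangle&\le-\frac\lambda2\Big(\|\nabla_yf\|_{B^{-1}}^2+\|v\|_{B^{-1}}^2-\|e^y\|_{B^{-1}}^2\Big)+2\|a\|\|\delta y\|\\
&\le-\frac{\lambda}{2\chi}\|\nabla_yf\|^2-\frac1{4\lambda}\|\delta y\|^2+\frac\lambda2\|e^y\|^2+4\lambda\|a\|^2.
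\end{align*}
For the center, write $\nabla_uV=r-c$, where $\|r\|^2\le32\kappa R$. Young's inequality gives
\begin{align*}
\langle r-c,\,c-e^x\rangle\le-\tfrac34\|c\|^2+\tfrac52\|r\|^2+\tfrac52\|e^x\|^2.
\end{align*}
Since $44L\eta\le\frac14$, we obtain from \eqref{eq:du}
\begin{align*}
\E_t\big[\langle\nabla_uV,\delta u\rangle+22L\|\delta u\|^2\big]\le-\frac\eta2\|c\|^2+80\eta\kappa R+3\eta\|e^x\|^2+\frac{11}{2}L\|\delta z\|^2.
\end{align*}
The step sizes satisfy $\frac{\gamma}{2\chi}-4\lambda\ge\frac{\lambda}{2\chi}=2\beta$, $80\eta\kappa=\beta$ and $\frac1{4\lambda}\ge\frac1{2\gamma}=30L$. Adding the three bounds and using the $44L$-smoothness of $V$, we get
\begin{align}\label{eq:descent}
\E_tV_{t+1}\le V_t-\beta\mathcal M_t-2L\|z_{t+1}-z_t\|^2+2\chi\beta\|e^y_t\|^2+\frac{3\beta}{80\kappa}\|e^x_t\|^2.
\end{align}

Sum \eqref{eq:descent} over $t$ and apply Lemma \ref{lem:track}. The factor $1/\kappa$ in the last term cancels the slack of the primal tracker. The two error terms therefore contribute at most
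\begin{align*}
3\chi\beta\Big(T\nu_i^2+L^2\sum_{t<T}\E\|z_{t+1}-z_t\|^2\Big).
\end{align*}
Since $3\chi\beta L\le1$ and $3\chi\nu_i^2=\varrho_i^2/2$, inequality \eqref{eq:stage} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:up}]
We show by induction on $i$ that the right side of \eqref{eq:stage} is at most $\beta T_i\varrho_i^2$. This implies that stage $i$ returns a state with $\E\mathcal M\le\varrho_i^2$. It suffices to check that $\E V_0-\inf V\le\beta T_i\varrho_i^2/2$.

Let $V^-$ and $\mathcal M^-$ denote $V$ and $\mathcal M$ as defined for $i<0$. By \eqref{eq:pot1}, $0\le V^-\le40\mathcal M^-/\mu$. At the initial state $a=0$, so $\mathcal M^-\le\|\nabla f(z^\circ)\|^2\le\varrho_{-I_0}^2$ by \eqref{eq:init}. Together with the induction hypothesis, this shows that every stage $i\le0$ starts with $\E\mathcal M^-\le4\varrho_i^2$, and hence with $\E V^-\le160\varrho_i^2/\mu$. There are three cases.
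\begin{itemize}
\item If $i<0$, then $\E V_0-\inf V\le160\varrho_i^2/\mu$.
\item If $i=0$, then $F^*\le P(u)\le F(x^\circ)+L\|x^\circ-u\|^2$ gives $F^*\le V\le F(x^\circ)+V^-$. Thus $\E V_0-\inf V\le\Delta+160\varrho_0^2/\mu$.
\item If $i>0$, the stage starts with $\E R\le4\varrho_i^2$. Thus $\E V_0-\inf V\le8\varrho_i^2/\mu$.
\end{itemize}
In each case, the choice of $T_i$ completes the induction.

\emph{Accuracy.} Let $u^{(i)}$ be the center returned by stage $i$, and write $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. In stage $0$, \eqref{eq:pot2} gives $\|\nabla P\|\le\|c\|+5\sqrt{\kappa R}\le14\sqrt{\kappa\mathcal M}$. Hence $\|\nabla P(u^{(0)})\|_{L^2}\le14\sqrt\kappa\varrho_0$. For $i>0$ we have $\beta T_i\le321/\mu$, so Lemma \ref{lem:stage} yields
\begin{align*}
\|u^{(i)}-u^{(i-1)}\|_{L^2}\le\Big(\frac{\beta T_i\varrho_i^2}{4L}\Big)^{1/2}\le\frac{9\sqrt\kappa\,\varrho_i}{L}.
\end{align*}
Now $\sum_{i\ge1}\varrho_i\le\varrho_0$ and $\varrho_{I_1}\le\varrho_0/\sqrt\kappa$. By \eqref{eq:pot2} and the $6L$-smoothness of $P$,
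\begin{align*}
\|\nabla F(\hat x)\|_{L^2}\le(14+54+7)\sqrt\kappa\,\varrho_0=\epsilon.
\end{align*}

\emph{Cost.} There are $O(\iota)$ stages, with $T_0=O(\kappa\Gamma)$ and $T_i=O(\kappa)$ for $i\ne0$. This gives the number of rounds. Line 12 costs one primal upload and two primal gradients per iteration. Lemma \ref{lem:track}, with $\theta=\kappa$ and $\theta=1$, then gives $U_x$ and $U_y$. The tolerances form a geometric sequence with $\nu_0=\Theta(\epsilon/\sqrt\kappa)$ and $\nu_{I_1}=\Theta(\epsilon/\kappa)$. The remaining terms of Lemma \ref{lem:track} therefore sum to
\begin{align*}
\sum_{i\le0}\Big(\frac{\sigma_x^2}{\kappa\nu_i^2}+\frac{T_i\sigma_x}{\kappa\nu_i}\Big)&=O\Big(\frac{\sigma_x^2}{\epsilon^2}+\frac{\sqrt\kappa\,\Gamma\sigma_x}{\epsilon}\Big),\\
\sum_{i\le I_1}\Big(\frac{\sigma_y^2}{\nu_i^2}+\frac{T_i\sigma_y}{\nu_i}\Big)&=O\Big(\frac{\kappa^2\sigma_y^2}{\epsilon^2}+\frac{\kappa^2\sigma_y}{\epsilon}+\frac{\kappa^{3/2}\Gamma\sigma_y}{\epsilon}\Big).\qedhere
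\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{th:low}}
The auxiliary notation in this subsection is independent of the previous one. Fix integers $n,H\ge1$ and $m\ge n$, and a number $\Lambda\ge2$. For $i\in[H]$, let $G_i\in\R^{m\times n}$ have orthonormal columns $g_i^1,\dots,g_i^n$. The hidden direction of block $i$ is the unit vector $u_i=n^{-1/2}\sum_kg_i^k$.

Fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. On $\R^m$, let $\rho(w)=w/\sqrt{1+\|w\|^2}$ and $\psi(w)=\Lambda\rho(w/\Lambda)$. For $w,v\in(\R^m)^H$, put $\phi_0=1$ and
\begin{align*}
s_i(v)=\langle u_i,\rho(v_i)\rangle,\qquad\phi_i=\phi(s_i(v)),\qquad\pi_i=\phi_{i-1}\prod_{j=i}^H(1-\phi_j).
\end{align*}
For $k\in[n]$, define
\begin{align*}
h(w,v)&=\frac12\|w\|^2-\sum_{i=1}^H\phi_{i-1}\big(1+\langle u_i,\psi(w_i)\rangle\big),\\
h^k(w,v)&=h(w,v)-\sum_{i=1}^H\pi_i\,\big\langle\sqrt n\,g_i^k-u_i,\ \psi(w_i)\big\rangle.
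\end{align*}
The average of the $h^k$ is $h$. Also $h(0,0)=-1$ and $h\ge\sum_i(\frac12\|w_i\|^2-1-\|w_i\|)\ge-\frac32H$.

\begin{lemma}\label{lem:reg}
We can write $h=\frac12\|w\|^2-\Lambda\Theta(w/\Lambda,v)$ and $h^k=h-\sqrt n\,\Lambda\Theta^k(w/\Lambda,v)$, where for an absolute constant $C_0$, at every point,
\begin{align*}
\|\nabla^2\Theta\|,\ \|\nabla\Theta^k\|,\ \|\nabla^2\Theta^k\|\le C_0,\qquad\sum_{k=1}^n\|\nabla_v\Theta^k\|^2\le C_0^2.
\end{align*}
\end{lemma}
\begin{proof}
For $\|e\|\le1$, the function $\langle e,\rho(\cdot)\rangle$ and its gradient are bounded by $1$. Its Hessian
\begin{align*}
\frac{3\langle e,\rho\rangle\rho\rho^\top-e\rho^\top-\rho e^\top-\langle e,\rho\rangle I}{1+\|w\|^2}
\end{align*}
has norm at most $6$. Both $\Theta$ and $\Theta^k$ are functions of scalars $s_i,c_i$ of this form, each depending on a different block. By the chain rule, it suffices to bound the derivatives of the outer functions. For the Hessian bounds we need their Hessians and their individual first partial derivatives.

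For $\Theta$, the outer function is $\sum_i\phi_{i-1}(\Lambda^{-1}+c_i)$ with $c_i=\langle u_i,\rho(w_i/\Lambda)\rangle$. Its partial derivatives are bounded, and its Hessian has at most two nonzero entries in each row, both bounded.

For $\Theta^k$, the outer function is $\Psi(s,c)=\sum_i\pi_ic_i$, evaluated at $c_i^k=\langle g_i^k-u_i/\sqrt n,\rho(w_i/\Lambda)\rangle$. Centering and Bessel's inequality give $\sum_k(c_i^k)^2\le1$.

Consider independent trials $0,\dots,H$ with success probabilities $\phi_0,\dots,\phi_H$. Then $\pi_i$ is the probability that the last success is trial $i-1$. Put $c_{H+1}=0$, $q_j=\prod_{l>j}(1-\phi_l)$, and $q_{jl}=\prod_{l'>j,\,l'\ne l}(1-\phi_{l'})$ for $j<l$. The function $\Psi$ is affine in each $\phi_j$, and
\begin{align*}
\frac{\partial\Psi}{\partial\phi_j}=q_j(c_{j+1}-\bar c_j),\qquad\frac{\partial^2\Psi}{\partial\phi_j\partial\phi_l}=-q_{jl}(c_{j+1}-\bar c_j).
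\end{align*}
Here $\bar c_j$ is a convex combination of $c_1,\dots,c_j$ whose weights depend only on $\phi_1,\dots,\phi_{j-1}$.

The sums $\sum_j\phi_jq_j$ and $\sum_{j<l}\phi_j\phi_lq_{jl}$ are at most $1$, since their terms are the probabilities of the possible last success and last two successes. As $\phi\ge0$, we also have $(\phi')^2\le2\|\phi''\|_\infty\phi$. Consequently
\begin{align*}
\sum_k\|\nabla_s\Psi(s,c^k)\|^2\le4\sum_j\phi'(s_j)^2q_j^2\le8\|\phi''\|_\infty.
\end{align*}
In the same way, $\|\nabla_s\Psi(s,c)\|^2\le8\|\phi''\|_\infty$ whenever $\|c\|_\infty\le1$. The diagonal entries of $\nabla_s^2\Psi$ are at most $2\|\phi''\|_\infty$ in absolute value. Its off-diagonal part has squared Frobenius norm at most $32\|\phi''\|_\infty^2$. Finally, $\|\nabla_c\Psi\|=\|\pi\|\le1$ and $\nabla_c^2\Psi=0$. The mixed block maps a unit vector $c'$ to $\nabla_s\Psi(s,c')$, which we have already bounded.
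\end{proof}

\begin{lemma}\label{lem:chain}
Let $\tau\ge0$ satisfy $\tau\|\phi'\|_\infty(1+\Lambda)\le\frac1{20}$. Suppose that $v=w+\tau\nabla_vh(w,v)$ and $\|\nabla_wh(w,v)+\nabla_vh(w,v)\|\le\frac1{20}$. Then $s_H(w)>\frac12$.
\end{lemma}
\begin{proof}
Let $t_i=\langle u_i,w_i\rangle$ and $\omega_i=\sqrt{1+\|w_i\|^2/\Lambda^2}$. The Jacobian of $\psi$ is
\begin{align*}
\psi'(w_i)=\omega_i^{-1}I-\Lambda^{-2}\omega_i^{-3}w_iw_i^\top\succeq\omega_i^{-3}I.
\end{align*}
The Jacobian $\rho'$ has the same form with $\Lambda=1$, so $0\preceq\rho'\preceq I$. We have
\begin{align*}
\nabla_{w_i}h=w_i-\phi_{i-1}\psi'(w_i)u_i,\qquad\nabla_{v_i}h=-\alpha_i\rho'(v_i)u_i,
\end{align*}
where $\alpha_H=0$ and $\alpha_i=\phi'(s_i(v))(1+t_{i+1}/\omega_{i+1})$ for $i<H$. In particular, $\tau|\alpha_i|\le\frac1{20}$.

If $\alpha_i\ge0$, taking the inner product of $\nabla_{w_i}h+\nabla_{v_i}h$ with $u_i$ gives
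\begin{align}\label{eq:t}
t_i\ge\phi_{i-1}\omega_i^{-3}-\tfrac1{20}\ge-\tfrac1{20}.
\end{align}
This implies $\alpha_{i-1}\ge0$. By backward induction, $\alpha_i\ge0$ and \eqref{eq:t} hold for all $i$.

Let $\perp$ denote the component orthogonal to $u_i$. Then $(\nabla_{v_i}h)^\perp=\nu_iv_i^\perp$ with $\nu_i=\alpha_i\langle u_i,v_i\rangle(1+\|v_i\|^2)^{-3/2}$. Since $\alpha_i=0$ unless $s_i(v)>0$, we have $0\le\nu_i\le\alpha_i$. The first hypothesis gives $(1-\tau\nu_i)v_i^\perp=w_i^\perp$. Hence
\begin{align*}
(\nabla_{w_i}h+\nabla_{v_i}h)^\perp=\Big(1+\frac{\phi_{i-1}t_i}{\Lambda^2\omega_i^3}+\frac{\nu_i}{1-\tau\nu_i}\Big)w_i^\perp.
\end{align*}
The coefficient is at least $79/80$, so $\|w_i^\perp\|\le0.06$.

Suppose now that $\phi_{i-1}=1$, as is the case for $i=1$. If $t_i\le0.7$, then $\|w_i\|^2<\frac12$ and $\omega_i^{-3}>0.8$, contradicting \eqref{eq:t}. Thus $t_i>0.7$, and $s_i(w)\ge0.7/\sqrt{1.5}>0.57$. Since $\|v_i-w_i\|\le\tau\alpha_i\le\frac1{20}$, we get $s_i(v)>\frac12$ and $\phi_i=1$. Forward induction completes the proof.
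\end{proof}

For $r\ge2$ and $\sqrt n\ge r^2$, we define two families of functions, both with initial point $0$:
\begin{align*}
\text{(P)}\quad f^k(x,y)&=h^k(x,y/r)-\frac M2\|y/r-x\|^2,&\Lambda&=r,&M&=\sqrt n/r,&L_0&=C_1M;\\
\text{(D)}\quad f^k(x,y)&=h^k(y,y)-\frac M2\|y-rx\|^2,&\Lambda&=2,&M&=\sqrt n/r^2,&L_0&=C_1\sqrt n.
\end{align*}
Let $f$ be the average over $k\in[n]$, and let $\bar h(y)=h(y,y)$ in (D). In (P), the argument of $\Theta$ and $\Theta^k$ is $z/r$. By Lemma \ref{lem:reg}, we can fix an absolute constant $C_1$ with the following properties.
\begin{itemize}
\item In both families, each $f^k$ is $L_0$-smooth and $\|\nabla f^k-\nabla f\|\le C_1\sqrt n$.
\item In (P), $\frac1n\sum_k\|\nabla_yf^k-\nabla_yf\|^2\le C_1^2$.
\item In (D), $\nabla_xf^k=\nabla_xf$, and $\bar h$ is $C_1$-smooth.
\end{itemize}
We take $r=\sqrt{\kappa/(2C_1)}$, which is at least $2$ when $\kappa\ge8C_1$.

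\begin{lemma}\label{lem:inst}
There is an absolute constant $C_2$ such that the following holds for $n\ge C_2\kappa^2$. In both families, $f(x,\cdot)$ is $(L_0/\kappa)$-strongly concave, and both initial gaps are at most $2H$. In (P), $\|\nabla F(x)\|\le\frac1{20}$ implies $s_H(x)>\frac12$. In (D), $\|\nabla F(x)\|\le\frac r{30}$ implies $s_H(rx)>\frac12$.
\end{lemma}
\begin{proof}
By the choice of $C_2$, we may assume that $\sqrt n/r^2$ exceeds any given absolute constant.

In (P), the concavity modulus is at least $M/r^2-C_0/r\ge M/(2r^2)=L_0/\kappa$. The maximizer $y^*=rv$ satisfies $v=x+\nabla_vh(x,v)/M$, and $\nabla F(x)=\nabla_wh(x,v)+\nabla_vh(x,v)$. Lemma \ref{lem:chain} applies with $\tau=1/M$. Since $\nabla_vh(0,0)=0$, we have $F(0)=f(0,0)=-1$.

In (D), the modulus is at least $M-C_1\ge M/2=L_0/\kappa$. The maximizer satisfies $\nabla\bar h(y^*)=M(y^*-rx)$, and $\nabla F(x)=r\nabla\bar h(y^*)$. Therefore
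\begin{align*}
\|\nabla\bar h(rx)\|\le\Big(1+\frac{C_1}{M}\Big)\|\nabla\bar h(y^*)\|\le\frac{3}{2r}\|\nabla F(x)\|.
\end{align*}
Lemma \ref{lem:chain} applies with $\tau=0$ and $w=v=rx$. Since $\|\nabla\bar h(0)\|=1$, we have $F(0)-f(0,0)\le1/M\le1$, and so $F(0)\le0$.

In both cases $F(x)\ge f(x,rx)\ge-\frac32H$, which bounds the primal gap.
\end{proof}

In a \emph{request}, the algorithm names an index $k$, one of the two variables and finitely many points. It receives the corresponding partial gradient of $f^k$ at these points. We call primal requests \emph{costly} in (P), and dual requests costly in (D). For the output $\hat x$, put $\hat v=\hat x$ in (P) and $\hat v=r\hat x$ in (D).

\begin{lemma}\label{lem:hide}
Suppose an algorithm submits at most $Q$ points and makes fewer than $nH/64$ costly requests. Let $G_1,\dots,G_H$ be independent and uniformly distributed. If $m$ is large enough in terms of $n,H,Q$, then $s_H(\hat v)<\frac14$ with probability at least $\frac34$.
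\end{lemma}
\begin{proof}
Fix the algorithm's random seed, and let it stop whenever it would exceed a budget. Put $n'=\lceil n/64\rceil$. A request preceded by $l$ costly requests belongs to \emph{phase} $1+\lfloor l/n'\rfloor$. We assign a phase to the output in the same way. All phases are at most $H$.

Consider a modified run in which requests of phase $j$ are answered after replacing $\phi_j,\dots,\phi_H$ by $0$ in $h^k$. The resulting function does not involve $G_{j+1},\dots,G_H$. The terms containing $u_j$ cancel, so it involves $G_j$ only through
\begin{align*}
-\phi_{j-1}\big(1+\sqrt n\langle g_j^k,\psi(w_j)\rangle\big).
\end{align*}
A costly answer in phase $j$ thus depends on $G_j$ only through one column. Any other answer depends on $G_j$ at most through the products $G_j^\top w_j$.

Fix $j$ and condition on the other matrices. Follow the modified run until it ends, or until the points of the last request of phase $j$ have been submitted. Along the way, reveal the columns of $G_j$ needed for costly answers. Also reveal $G_j^\top e$ for each vector $e$ that is the $j$-th block of a submitted $w$ or $v$, or of $\hat v$. These observations determine the run. They involve fewer than $n/64$ columns and at most $Q'=2Q+1$ vectors.

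Let $E$ be the span of the columns and vectors seen so far. An orthogonal map that fixes $E$ pointwise changes none of the observations. The initial law of $G_j$ is orthogonally invariant, so, by induction over the observations, its conditional law is invariant under these maps. When a new vector $e\notin E$ is submitted, let $\omega$ be its normalized component orthogonal to $E$. By invariance, the conditional expectation of $\|G_j^\top\omega\|^2$ is at most $n/(m-Q'-n)$. The vectors $\omega$ are orthonormal; collect them in a matrix $\Omega$. For large $m$, Markov's inequality gives
\begin{align*}
\Pr\Big(\|G_j^\top\Omega\|_F>\frac18\Big)\le\frac{64nQ'}{m-Q'-n}\le\frac1{4H}.
\end{align*}

Suppose that $\|G_j^\top\Omega\|_F\le\frac18$, and let $S$ be the matrix of revealed columns. A vector of norm at most $1$ in the final space $E$ has the form $S\alpha+\Omega\alpha'$ with $\frac78(\|\alpha\|^2+\|\alpha'\|^2)\le1$. Its inner product with $u_j$ is at most $\frac18(\|\alpha\|+\|\alpha'\|)<\frac14$. This applies to every $\rho(v_j)$ considered above.

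By a union bound, the following holds with probability at least $\frac34$: every $v$ submitted in a phase $i$, including $\hat v$, has $s_j(v)<\frac14$ for all $j\ge i$. On this event, the modified and the true functions agree in a neighborhood of every submitted point. By induction over the requests, the two runs coincide.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
Replace $f^k(z)$ by $(g^2/\ell)f^k(\ell z/g)$, where
\begin{align*}
\ell=\frac L{L_0},\qquad g=40\epsilon\ \text{ in (P)},\qquad g=\frac{60\epsilon}{r}\ \text{ in (D)},\qquad H=\Big\lfloor\frac{\ell\Delta}{2g^2}\Big\rfloor.
\end{align*}
This multiplies gradients by $g$ and Hessians by $\ell$. Suppose that $n\ge C_2\kappa^2$ and $H\ge1$. By Lemma \ref{lem:inst}, every $f^k$ is now $L$-smooth, $f(x,\cdot)$ is $\mu$-strongly concave, and both initial gaps are at most $\Delta$.

The algorithm is dimension-free, so we can choose $m$ after $Q$. If it makes fewer than $nH/64$ costly requests, Lemmas \ref{lem:inst} and \ref{lem:hide} give $\|\nabla F(\hat x)\|>2\epsilon$ with probability at least $\frac34$. Then $\E\|\nabla F(\hat x)\|>\epsilon$ for some fixed choice of the matrices, which contradicts the guarantee.

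With $\Gamma=L\Delta/\epsilon^2$, the quantity $\ell\Delta/g^2$ is of order $\Gamma\sqrt{\kappa/n}$ in (P) and $\Gamma\kappa/\sqrt n$ in (D). The algorithm therefore needs
\begin{align}\label{eq:requests}
\Omega(\sqrt{n\kappa}\,\Gamma)\ \text{ primal requests in (P)},\qquad\Omega(\kappa\sqrt n\,\Gamma)\ \text{ dual requests in (D)}.
\end{align}

(a) Let every client draw $\xi$ uniformly from $[n]$ and use the sample function $f^\xi$. After pooling the information of all clients, each gradient evaluation is a request.

In (P), take $n=\lfloor(\sigma_x/(C_1g))^2\rfloor=\Theta(\sigma_x^2/\epsilon^2)$. The primal variance is at most $\sigma_x^2$, and the dual variance is at most $(C_1g)^2\le\sigma_y^2$. In (D), take $n=\lfloor(\sigma_y/(C_1g))^2\rfloor=\Theta(\kappa\sigma_y^2/\epsilon^2)$. The primal variance is zero, and the dual variance is at most $\sigma_y^2$. For small $c$, the hypothesis on $\epsilon$ ensures $n\ge C_2\kappa^2$ and $H\ge1$ in both cases. Substituting $n$ into \eqref{eq:requests} proves (a).

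(b) Take $n=K$, and let client $k$ hold $f^k$ without noise. Each upload of a server-driven protocol can be computed from one request for the same variable. The hypotheses ensure $n\ge C_2\kappa^2$ and $H\ge1$, so \eqref{eq:requests} proves (b).
\end{proof}

\end{document}
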